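# A Short Proof of the Square Root Rule for Adaptive Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive importance sampler produces a sequence of unbiased estimates that must be pooled. Owen and Zhou showed that when the $k$'th estimate has variance proportional to $k^{-y}$, with $y\in[0,1]$ unknown, weights proportional to $\sqrt{k}$ come within a factor $9/8$ of the optimal variance, and no other power of $k$ has a better guarantee. We derive their full theorem from the positivity of a variance and one telescoping sum. The proof needs no integral bounds and no numerical checks.

## 1 Introduction

This paper concerns the choice of weights in the estimate

$$\hat I=\sum_{k=1}^K\omega_k\hat I_k,\qquad \sum_{k=1}^K\omega_k=1, \tag{1}$$

where $\hat I_1,\dots,\hat I_K$ are uncorrelated unbiased estimates of an integral $I$. In adaptive importance sampling, $\hat I_k$ comes from the $k$'th sampling density. Later estimates tend to be more accurate, at a rate the user does not know.

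Owen & Zhou (1999) proposed the square root rule $\omega_k\propto\sqrt k$. Their Theorem 4 says that it is minimax among power weights, with a worst case variance ratio of exactly $9/8$. The hard part of the existing arguments is to control this ratio for every finite $K$. We show that the worst ratio after $K$ steps is half the square of a running average of numbers that increase to $3/2$. The bound and its sharpness can both be read from that formula.

Section 2 describes the earlier proofs and the related inequalities. Section 3 sets up the model and states the theorem. Section 4 gives examples, including variances that follow no power law, and Section 5 has closing remarks. The complete proof of the theorem is in the Appendix.

## 2 Literature survey

We begin with the two earlier proofs known to us, and then turn to sums of powers. None of the results surveyed here is assumed in our proof.

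### 2.1 Proofs of the square root rule

Owen & Zhou (1999) show that the variance ratio is convex in $y$, and use a covariance inequality to decide which endpoint is worse. They then assert, without displaying the algebra, that the worse ratio is nondecreasing in $K$ for each weight exponent in $[0,1]$. The theorem follows on taking limits.

The closest work is Owen & Zhou (2019), which gives a detailed proof and adds that $1/2$ is the unique minimax exponent for each $K\ge2$. That proof has four parts:

1. Convexity and a reflection symmetry locate the worst $y$.
2. Monotonicity in $K$ is proved for the exponent $1/2$. For $K>7$ this uses a midpoint integral bound, a monotone auxiliary function and a chain of estimates. The seven remaining cases are computed numerically.
3. Upper and lower integral bounds give the limit $9/8$.
4. A sign analysis of a double sum, obtained by differentiating in the weight exponent, gives minimaxity.

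Our Lemma 1 replaces parts 1 and 4, and our Lemma 2 replaces parts 2 and 3. From Owen and Zhou we keep the reduction to $y\in\{0,1\}$, the idea of differentiating in the exponents, and the reading of the derivatives as moments of $\log k$.

### 2.2 Sums of powers

Lemma 1 is an application of the classical fact that $\sum_k k^a$ is log-convex in $a$.

Lemma 2 is equivalent to known facts about the quotient $\sum_{k=1}^K k^r/(K(K+1)^r)$, taken at $r=1/2$. For $0<r<1$, Levin & Stečkin (1960) bound this quotient below by its limit $1/(r+1)$, and Bennett (1992) shows that it decreases with $K$. Bennett & Jameson (2000) and Rooin & Dehghan (2013) treat general convex and concave functions. Neither proof of the square root rule makes use of this connection.

We prove the case $r=1/2$ directly, by comparing the increments of numerator and denominator. This is the standard Stolz–Cesàro device, which Gao (2007), among others, applies to power sums.

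## 3 Square root rule

### 3.1 Variance model

Suppose that $V(\hat I_k)=\sigma^2k^{-y}/n$ with $0\le y\le1$, and that we use weights $\omega_k\propto k^x$. For real $a$, put

$$S(a)=\sum_{k=1}^K k^a,$$

leaving the dependence on $K$ implicit. Since the $\hat I_k$ are uncorrelated, the estimate (1) has variance

$$V_{y,K,x}(\hat I)=\frac{\sigma^2}{n}\,\frac{S(2x-y)}{S(x)^2}.$$

The best weights are inversely proportional to the variances, which corresponds to $x=y$. The cost of using $x$ instead is

$$\rho_K(x,y)=\frac{V_{y,K,x}(\hat I)}{V_{y,K,y}(\hat I)}=\frac{S(2x-y)\,S(y)}{S(x)^2}. \tag{2}$$

Because $S(0)=K$ and $S(1)=K(K+1)/2$, the square root rule has the same cost at both ends of the range of $y$:

$$\rho_K(1/2,0)=\rho_K(1/2,1)=R_K,\qquad\text{where } R_K=\frac{K^2(K+1)}{2\,S(1/2)^2}. \tag{3}$$

### 3.2 Near optimality

**Theorem 1 (Owen & Zhou 1999, 2019)** *The ratio (2) satisfies*

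$$\min_{0\le x\le1}\ \sup_{1\le K<\infty}\ \max_{0\le y\le1}\rho_K(x,y)=\sup_{1\le K<\infty}\ \max_{0\le y\le1}\rho_K(1/2,y)=\frac98. \tag{4}$$

*Moreover, for every $K\ge2$ and every $x\ne1/2$,*

$$\max_{0\le y\le1}\rho_K(x,y)>\max_{0\le y\le1}\rho_K(1/2,y)=R_K. \tag{5}$$

**Proof:** The proof is given in the Appendix. $\square$

Equation (4) is Theorem 4 of Owen & Zhou (1999), where $x$ and $y$ are called $r_1$ and $r_0$. Equation (5) is the refinement in Theorem 1 of Owen & Zhou (2019).

## 4 Examples

### 4.1 Power law variances

By (5), the exact worst case for the square root rule after $K$ steps is $R_K$. Table 1 illustrates its approach to $1.125$.

| $K$ | 1 | 2 | 5 | 10 | 15 | 100 |
|---|---|---|---|---|---|---|
| $R_K$ | 1 | 1.029 | 1.067 | 1.089 | 1.099 | 1.120 |

Table 1: The largest variance ratio of the square root rule over $0\le y\le1$, rounded to three decimals.

### 4.2 Variances that level off

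Owen & Zhou (2019) also consider variances proportional to $1/\min(k,k_0)$, and find numerically that the ratio stays below $9/8$ in the cases they try. In fact it does so for all $k_0$ and $K$, as a special case of the following extension.

**Proposition 1** *Let $v_k=V(\hat I_k)>0$. If $v_k$ is nonincreasing and $kv_k$ is nondecreasing, then the variance under the square root rule is at most $R_K<9/8$ times the variance under the optimal weights.*

**Proof:** The ratio of the two variances is $\bigl(\sum_k kv_k\bigr)\bigl(\sum_k v_k^{-1}\bigr)/S(1/2)^2$. The sequences $kv_k$ and $v_k^{-1}$ are both nondecreasing, so, as in Chebyshev's sum inequality,

$$S(0)S(1)-\Bigl(\sum_{k=1}^K kv_k\Bigr)\Bigl(\sum_{k=1}^K v_k^{-1}\Bigr)=\sum_{1\le j<k\le K}(kv_k-jv_j)(v_k^{-1}-v_j^{-1})\ge0.$$

The ratio is therefore at most $R_K$, which is below $9/8$ by Lemma 2 of the Appendix. $\square$

## 5 Discussion

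Two features keep the proof short. A single increasing function governs the dependence of $\rho_K$ on both exponents, so one calculation solves the minimax problem for each $K$. The resulting value $R_K$ is then expressed by an exact identity, so there is no approximation error to control and small $K$ needs no numerical check.

As in the original theorem, optimality is among weights of the form $k^x$. We make no claim about monotonicity in $K$ for exponents other than $1/2$, and the theorem does not require it.

## Appendix: Proof of Theorem 1

Two lemmas are used. The first says that the cost rises whenever either exponent moves away from the other.

**Lemma 1** *For $K\ge2$ and real $x$ and $y$, the derivative $\partial\rho_K/\partial x$ has the sign of $x-y$, and $\partial\rho_K/\partial y$ has the sign of $y-x$.*

**Proof:** Let $m(a)=S'(a)/S(a)$. Then $m'(a)=S''(a)/S(a)-m(a)^2$ is the variance of $\log k$ when $k\in\{1,\dots,K\}$ is drawn with probability $k^a/S(a)$. This variance is positive, so $m$ is strictly increasing. Both signs now follow from (2), which gives

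$$\frac{\partial\log\rho_K}{\partial x}=2\bigl(m(2x-y)-m(x)\bigr),\qquad \frac{\partial\log\rho_K}{\partial y}=m(y)-m(2x-y).\quad\square$$

**Lemma 2** *The sequence $R_K$ increases strictly to $9/8$.*

**Proof:** For $k\ge1$ we have $k\sqrt{k+1}-(k-1)\sqrt k=c_k\sqrt k$, where

$$c_k=1+\sqrt{k(k+1)}-k=1+\frac{1}{1+\sqrt{1+1/k}}.$$

The last form shows that $c_k$ increases strictly to $3/2$. The sum of the terms $c_k\sqrt k$ telescopes, and so

$$\sqrt{2R_K}=\frac{K\sqrt{K+1}}{S(1/2)}=\frac{\sum_{k=1}^K c_k\sqrt k}{\sum_{k=1}^K\sqrt k}.$$

This weighted average increases strictly with $K$, because each new $c_k$ exceeds all the earlier ones. It has the same limit as $c_k$, because the share of the weight on any fixed number of initial terms tends to zero. Hence $R_K$ increases strictly to $(3/2)^2/2=9/8$. $\square$

**Proof of Theorem 1:** We prove (5) first and then take the supremum over $K$.

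Let $K\ge2$. By Lemma 1, $\rho_K(1/2,y)$ decreases for $y<1/2$ and increases for $y>1/2$. Its maximum over $[0,1]$ is therefore the common endpoint value $R_K$ in (3). Lemma 1 also gives

$$\begin{aligned}
\rho_K(x,0)&>\rho_K(1/2,0)=R_K &&\text{if } x>1/2,\\
\rho_K(x,1)&>\rho_K(1/2,1)=R_K &&\text{if } x<1/2.
\end{aligned}$$

This proves (5). When $K=1$, the ratio is identically $1=R_1$. Thus for every $K\ge1$ and every $x$ we have $\max_{0\le y\le1}\rho_K(x,y)\ge R_K$, with equality at $x=1/2$. Since $\sup_K R_K=9/8$ by Lemma 2, equation (4) follows. $\square$
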